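\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SMMI}{S_{\mathrm{MMI}}}
\newcommand{\Sext}{S_{\mathrm{ext}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\trans}{^{\mathrm{T}}}
\newcommand{\pf}{\noindent\underline{Proof:} }
\newcommand{\done}{QED.\medskip}

\title{Extraction of synergistic information from static and dynamical Gaussian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The standard picture of synergy is the exclusive-or: a signal computed from several sources that is independent of each of them, yet informative about a target. The minimum mutual information (MMI) decomposition assigns synergy to linear Gaussian systems, but it has been unclear how much of it has this character. We study the \emph{extractable synergy}, the largest information per sample that such a signal, computed from a block of independent samples, can carry about the target. For every non-singular Gaussian system, with any number of sources and in any dimensions, we show that it (i) falls short of the MMI synergy by at most half a bit per target dimension, and (ii) equals the MMI synergy if and only if an explicit condition on Costa's dirty-paper variable holds. For a univariate target and two univariate sources we obtain a closed form in a region that contains all systems with MMI synergy at least $\frac12\log 5$, about $1.16$ bits. In particular, two independent standard sources added with weight $\alpha$ to unit noise give exactly $\frac12\log(\frac12+\alpha^2)$ when $\alpha^2\ge2$. The converse rests on resampling the sources from their posterior. For all such univariate triples we determine the extractable synergy to within a factor of ten, and we find its exact leading term at weak coupling. That term is quartic in the couplings, whereas the MMI synergy is quadratic. The exact value at intermediate coupling remains open.
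\end{abstract}

\section{Introduction}

A partial information decomposition (PID) divides the information that sources hold about a target into redundant, unique and synergistic parts \cite{WB}. Barrett \cite{Barrett} showed that the leading proposals agree on Gaussian systems with two sources and a univariate target. The common synergy is what the sources say jointly beyond what the best of them says alone. For a target $X$ and sources $Y_1,\dots,Y_k$ this minimum mutual information (MMI) synergy reads
\begin{equation}
\SMMI=I(X;Y_1,\dots,Y_k)-\max_i I(X;Y_i)\,. \label{eq:mmi}
\end{equation}
Later work has treated multivariate targets \cite{VS,Kolchinsky}, and the Gaussian case of the decomposition of Bertschinger et al.\ \cite{BROJA} now has a closed form \cite{SGP}.

These formulae leave a question from \cite{Barrett} unanswered. Synergy is positive even when the target is just a noisy sum of two independent Gaussian sources. Barrett traced this to the concavity of the logarithm. He observed that the net synergy of such sources disappears if information is measured by reduction in variance, and suggested that variance might be the better measure. Is Gaussian synergy then a by-product of the logarithm, or do Gaussian systems contain something like an exclusive-or (XOR)?

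The question can be made precise with the synergistic variables of Quax et al.\ \cite{Quax} and the synergistic disclosure of Rassouli, Rosas and G\"und\"uz \cite{RRG}, which Rosas et al.\ \cite{Rosas} developed into a measure of synergy. Take $n$ independent samples of the system. Call a finite-valued signal $V$ \emph{admissible} if it is computed, possibly with private randomness, from the source blocks $Y_1^n,\dots,Y_k^n$, and is exactly independent of each block $Y_i^n$. We define the \emph{extractable synergy} as
\begin{equation}
\Sext=\sup_{n\ge1}\ \sup_{V\ \mathrm{admissible}}\ \frac1n\, I(V;X^n)\,. \label{eq:def}
\end{equation}
Larger alphabets give nothing more, since mutual information is a supremum over finite quantizations. The term $n=1$ is the measure of \cite{RRG,Rosas}, so our upper bounds apply to that measure too. For finite systems it is given by a linear program. We know of no previous evaluation of \eqref{eq:def} for a noisy Gaussian target.

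In Section \ref{sec:extract} we construct admissible signals, and show that they recover all of $\SMMI$ except at most half a bit per target dimension. Section \ref{sec:main} contains our key results. We first characterize, in complete generality, the Gaussian systems for which $\Sext=\SMMI$. We then introduce a converse that treats all sources at once. It gives the exact value of $\Sext$ for strongly coupled univariate triples, where this value can be strictly below $\SMMI$. Finally we determine the behaviour at weak coupling. Sections \ref{sec:dyn} and \ref{sec:te} apply the results to autoregressive systems and to transfer entropy.

\section{Notation and preliminaries}

Logarithms are natural. We write $\Sigma(\cdot)$ for covariance, $\Sigma(\cdot|\cdot)$ for partial covariance and $\oplus$ for concatenation. There are $k\ge2$ sources, $W=Y_1\oplus\dots\oplus Y_k$, and the target has dimension $d$. Throughout, $X\oplus W$ is a centred Gaussian vector with non-singular covariance. After an invertible linear change of the target,
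\begin{equation}
X=T+N\,,\qquad T=HW\,, \label{eq:model}
\end{equation}
where $N$ is standard Gaussian and independent of $W$.

The symbol $I$ refers to a single sample, and $I_n$ to blocks, divided by $n$. Thus $I_n(W;X|V)=\frac1nI(W^n;X^n|V)$. For blocks $F=(F_1,\dots,F_n)$ and $F'$ we put $\langle F,F'\rangle=\frac1n\sum_j\E[F_j\cdot F'_j]$ and $\|F\|^2=\langle F,F\rangle$. We omit the superscript $n$ inside these brackets and in conditional expectations that involve $V$.

If $V$ is admissible then $N^n$ is independent of $(W^n,V)$, and
\begin{align}
I_n(V;X)&=I(W;X)-I_n(W;X|V)\,, \label{eq:basic1}\\
I_n(W;X|V)&\ge I_n(Y_i;X|V)=I_n(Y_i;X,V)\ge I(Y_i;X)\,. \label{eq:basic2}
\end{align}
Hence $\Sext\le\SMMI$, which is the upper bound of \cite{RRG}.

We use four standard facts.

\medskip\noindent\emph{Maximum entropy} \cite{CT}. Let $\Xi^n$ be a block of independent standard Gaussian vectors of dimension $r$, and let $\hat\Xi^n$ be a function of a variable $A$. Then
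\begin{equation}
I_n(\Xi;A)\ge-\frac r2\log\frac{\|\Xi-\hat\Xi\|^2}{r}\,,\qquad\text{and so}\qquad I_n(\Xi;A)\ge\frac12\|\E[\Xi|A]\|^2\,. \label{eq:maxent}
\end{equation}

\noindent\emph{The I-MMSE relation} \cite{GSV}. Let $X_s=\sqrt s\,T+N$. Then $s\mapsto I_n(W;X_s|V)$ is concave, with derivative $\frac12\|T-\E[T|X_s,V]\|^2$.

\medskip\noindent\emph{Stam's inequality} \cite{DCT}. Suppose $N^n$ is independent of $(W^n,A)$, and let $\check N=\E[N^n|X^n,A]$. Then
\begin{equation}
I_n(W;X|A)\ge-\frac12\log\det\mathcal J\,,\qquad \mathcal J=\frac1n\sum_j\E[\check N_j\check N_j\trans]\,. \label{eq:stam}
\end{equation}
Indeed, $-\check N$ is the score of $X^n$ given $A$. The block $(\mathcal J^{1/2}X_j)_j$ therefore has mean conditional Fisher information $nd$. By Stam's and Jensen's inequalities its conditional entropy is at least that of $N^n$.

\medskip\noindent\emph{Gebelein's inequality} \cite{Janson}. If $Y,Z$ are jointly Gaussian vectors with largest canonical correlation $\varrho$, then $\mathrm{Var}\,\E[f(Y)|Z]\le\varrho^2\,\mathrm{Var}f(Y)$ for every square-integrable $f$.

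\section{Synergy can be extracted from Gaussian systems} \label{sec:extract}

An admissible signal has $\E[X^n|V]=0$, because $T$ is a sum of functions of single sources. It therefore never reduces the variance of the target, and no linear Gaussian construction can produce a useful one. Non-linear constructions can do much better.

\begin{lemma} \label{lem:ach}
Let $\lambda_q$ be finitely many positive weights with sum one. Let $\Gamma_q$ be positive semidefinite matrices with $\sum_q\lambda_q\Gamma_q\preceq\Sigma(W)$, and let $\Gamma_{q,i}$ be the diagonal block of $\Gamma_q$ belonging to $Y_i$. Put
\[
D_X=\frac12\sum_q\lambda_q\log\frac{\det\Sigma(X)}{\det(I_d+H\Gamma_qH\trans)}\,,\qquad
D_i=\frac12\sum_q\lambda_q\log\frac{\det\Sigma(Y_i)}{\det\Gamma_{q,i}}\,.
\]
Then $\Sext\ge D_X-\max_iD_i$.
\end{lemma}

In particular, let $U$ be a linear function of $W$, with or without independent Gaussian noise added. The single matrix $\Gamma=\Sigma(W|U)$ gives
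\begin{equation}
\Sext\ge I(U;X)-\max_iI(U;Y_i)\,. \label{eq:GP}
\end{equation}
Rates of this form, and the random covering in Step 2 below, are familiar from \cite{Wyner,GP,Liang}. The point that needs care here is that independence must be exact.

\medskip
\pf Write $\Sigma=\Sigma(W)$ and $D=\max_iD_i\ge0$, and assume $D_X>D$. By mixing each $\Gamma_q$ with a little of $\Sigma$ we may assume that all $\Gamma_q$ are non-singular. Write $\Sigma-\sum_q\lambda_q\Gamma_q=\frac1r\sum_{l=1}^rm_lm_l\trans$. Let $\mathbb Q$ be the law under which the $n$ samples of $W$ are independent, a fraction $\lambda_q/r+o(1)$ of them have law $\mathcal N(m_l,\Gamma_q)$, and $X$ is generated by \eqref{eq:model}. Let $\ell$, $\ell_i$ and $\ell_X$ be the densities of $\mathbb Q$ with respect to the true law, for $W^n$, $Y_i^n$ and $X^n$ respectively. Expectations refer to the true law.

The average second moments of $\mathbb Q$ tend to the true ones. Hence, in $\mathbb Q$-probability, $\hat\Sigma(w)=\frac1n\sum_jw_jw_j\trans$ tends to $\Sigma$, $\frac1n\log\ell_i$ tends to $D_i$, and $\frac1n\log\ell_X$ tends to $D_X$. Fix a small $\epsilon>0$ and let
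\[
\mathcal A=\{x:\ \ell_X(x)\ge e^{n(D_X-\epsilon)}\}\,.
\]
By Chernoff's bound there is $\delta\in(0,\epsilon)$ with $\mathbb Q(X^n\notin\mathcal A)\le e^{-2n\delta}$ for large $n$. Implied constants below do not depend on $n$.

\smallskip\noindent\emph{Step 1: a covering kernel.} Orthogonal $n\times n$ matrices $O$ act on the sample index. They preserve the true law and $\hat\Sigma$. With $\E_O$ the Haar average, put
\[
\ell^*(w)=\ell(w)\min\Big\{1,\ \min_i\frac{e^{n(D+\delta)}}{\ell_i(y_i)}\Big\}\,,\qquad \bar\ell(w)=\E_O\,\ell^*(Ow)\,.
\]
On a ball of radius $O(\sqrt n)$, the functions $\log\ell^*$ and $\log\bar\ell$ are $O(n)$ in size and $O(\sqrt n)$-Lipschitz. By polar decomposition, any two blocks $w,w'$ can be rotated to lie at distance $\sqrt n\,|\hat\Sigma(w)^{1/2}-\hat\Sigma(w')^{1/2}|_{\mathrm F}$. So there is a neighbourhood $\mathcal B$ of $\Sigma$, independent of $n$, such that $\log\bar\ell$ varies by at most $n\delta/2$ on $\{\hat\Sigma\in\mathcal B\}$. Also $\E[\bar\ell\,;\hat\Sigma\in\mathcal B]=\E[\ell^*;\hat\Sigma\in\mathcal B]\to1$. Hence $\bar\ell\ge e^{-n\delta}$ on this set for large $n$.

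Let $\beta(w)\in[0,1]$ be a fixed Lipschitz function of $\hat\Sigma(w)$, supported in $\mathcal B$ and equal to one at $\Sigma$. Put $\kappa=\beta\ell^*/\bar\ell$ and $\kappa_i(y)=\E[\kappa|Y_i^n=y]$. Since $\E[\ell|Y_i^n]=\ell_i$,
\begin{equation}
\E_O\,\kappa(Ow)=\beta(w)\,,\qquad \kappa\le e^{n\delta}\ell\,,\qquad \kappa_i\le e^{n(D+2\delta)}\,. \label{eq:kappa}
\end{equation}
Moreover $\kappa\le e^{Kn}$ for some constant $K>0$, and $\kappa$ is $e^{O(n)}$-Lipschitz and vanishes outside a ball of radius $O(\sqrt n)$. The last two properties pass to $\kappa_i$, because $W^n$ is a linear function of $Y_i^n$ plus independent noise.

\smallskip\noindent\emph{Step 2: uniform approximate independence.} Let $L=\lceil e^{n(D+3\delta)}\rceil$ and $M=\lceil e^{Kn}\rceil$. Draw independent Haar matrices $O_{vl}$ for $v\le M$, $l\le L$, and put
\[
\phi_v(w)=1-\beta(w)+\frac1L\sum_{l=1}^L\kappa(O_{vl}w)\,.
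\]
For large $n$ some realization satisfies, everywhere and for all $v$ and $i$,
\begin{equation}
\big|\E[\phi_v|Y_i^n]-1\big|\le\epsilon\,,\qquad \Big|\frac1M\sum_v\phi_v-1\Big|\le\epsilon\,. \label{eq:unif}
\end{equation}
To see this, fix a point. Each left-hand side is then the deviation from its mean of an average of independent non-negative terms with mean at most one. The number of terms is at least $e^{n\delta}$ times their upper bound. By Bernstein's inequality the deviation exceeds $\epsilon/2$ with probability at most $2\exp(-\epsilon^2e^{n\delta}/10)$. By the Lipschitz and support properties it is enough to control $e^{O(n^2)}$ points, so a union bound proves \eqref{eq:unif}.

\smallskip\noindent\emph{Step 3: exact independence.} Let $Y=Y_i^n$, and let $Z$ be the block of all other sources. Their largest canonical correlation $\varrho<1$ does not depend on $n$. Let $Y'$ be a copy of $Y$ that is conditionally independent of it given $Z$, and let $Y''$ be an independent copy. For an indicator function $f$, Gebelein's inequality says
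\[
(1-\varrho^2)\,\E|f(Y)-f(Y'')|\le\E|f(Y)-f(Y')|\,.
\]
Integration over level sets extends this to all integrable $f$. Consequently, for integrable $f$ and $g$,
\[
\E|f(Y)-\E f|\le K_0\,\E|f(Y)+g(Z)|\,,
\]
where $K_0$ is the largest of the $k$ values of $2/(1-\varrho^2)$. If $a(Y)$ is bounded with mean zero, the functional $f+g\mapsto\E[af]$ is thus well defined on a subspace of $L^1$, with norm at most $K_0\sup|a|$. The Hahn--Banach theorem gives a function $\chi(W^n)$ with
\[
|\chi|\le K_0\sup|a|\,,\qquad \E[\chi|Y]=a\,,\qquad \E[\chi|Z]=0\,.
\]
Apply this to $a=\E[\phi_v|Y_i^n]-\E\phi_v$ and sum over $i$. We obtain $\chi_v$ with $|\chi_v|\le\eta=2kK_0\epsilon$, such that $\E[\phi_v-\chi_v|Y_i^n]$ is constant for every $i$. Define
\[
\Pr(V=v\,|\,W^n=w)=\frac{\phi_v(w)-\chi_v(w)+\eta}{M(1+\epsilon+2\eta)}\,,\qquad v=1,\dots,M\,,
\]
and give the remaining probability, non-negative by \eqref{eq:unif}, to $V=0$. This signal is admissible.

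\smallskip\noindent\emph{Step 4: information about the target.} Let $\mathcal A_v=\bigcup_lO_{vl}^{-1}\mathcal A$ and $\mathcal A_0=\emptyset$. Each of these sets has probability at most $Le^{-n(D_X-\epsilon)}$. On the other hand, rotation invariance and \eqref{eq:kappa} give
\[
\Pr(X^n\in\mathcal A_V)\ge\frac{\E[\kappa\,;X^n\in\mathcal A]}{1+\epsilon+2\eta}\ge\frac{\E\beta-e^{-n\delta}}{1+\epsilon+2\eta}\,,
\]
and $\E\beta\to1$. Data processing, applied to the indicator of this event, yields
\[
I(V;X^n)\ge\Pr(X^n\in\mathcal A_V)\,\big[n(D_X-\epsilon)-\log L\big]-\log2\,.
\]
Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. \done

\begin{theorem} \label{thm:half}
For every non-singular Gaussian system with a target of dimension $d$,
\[
\SMMI-\frac d2\log2\ \le\ \Sext\ \le\ \SMMI\,.
\]
\end{theorem}

\pf Take $U=T+N'$ in \eqref{eq:GP}, with $N'$ an independent copy of $N$. Then $\Sigma(U|Y_i)=\Sigma(X|Y_i)$ and $\Sigma(U|X)\preceq\Sigma(U-X)=2I_d$. So $I(U;X)-I(U;Y_i)\ge I(X;W|Y_i)-\frac d2\log2$. The upper bound follows from \eqref{eq:basic1} and \eqref{eq:basic2}. \done

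The loss does not depend on the number of sources, their dimensions or their correlations.

\section{Exact results for extractable synergy} \label{sec:main}

\subsection{Hiding from one source}

Suppose first that $V$ need only be independent of one source $Z$. This is the setting of Costa's dirty-paper coding \cite{Costa}, with $\E[X|Z]$ as the interference known to the encoder. In the normalization \eqref{eq:model}, Costa's variable is
\begin{equation}
U_Z=T-BZ\,,\qquad BZ=\Sigma(X|Z)^{-1}\,\E[X|Z]\,. \label{eq:costa}
\end{equation}
Since $\E[N|X,Z]=\Sigma(X|Z)^{-1}(X-\E[X|Z])$, the residual $R=T-\E[T|X,Z]$ differs from $U_Z$ by a linear function of $X$. With $\tilde Z=Z-\E[Z|X]$ we have
\begin{equation}
T=\E[T|X]+B\tilde Z+R\,,\qquad X,\ \tilde Z,\ R\ \text{independent}. \label{eq:orth}
\end{equation}
Thus $U_Z$ and $Z$ are independent given $X$, while together they determine $T$. It follows that
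\begin{equation}
I(X;Z)=I(U_Z;Z)+I(W;X|U_Z)\,, \label{eq:costaid}
\end{equation}
or equivalently $I(U_Z;X)-I(U_Z;Z)=I(X;W|Z)$. So the bound \eqref{eq:basic2} is attained for each source taken alone. Any argument that places $\Sext$ below $\SMMI$ must use several independence constraints together.

\subsection{When the whole MMI synergy is extractable}

\begin{theorem} \label{thm:iff}
Consider any non-singular Gaussian system, and let $Z$ be a source that maximizes $I(X;Y_i)$. Then $\Sext=\SMMI$ if and only if
\begin{equation}
I(U_Z;Y_i)\le I(U_Z;Z)\quad\text{for all }i\,. \label{eq:crit}
\end{equation}
\end{theorem}

The necessity is a rigidity statement. Any signal that nearly attains $\SMMI$, however it is built, must allow Costa's variable to be reconstructed from the target.

\medskip
\pf Write $U=U_Z$. Sufficiency follows from \eqref{eq:GP} and \eqref{eq:costaid}. For necessity, take a sequence of block lengths and admissible signals with $I_n(V;X)\to\SMMI$. All limits are along this sequence. By \eqref{eq:basic1}, $I_n(W;X|V)\to I(X;Z)$. By \eqref{eq:basic2}, $I_n(\tilde Z;X,V)=I_n(Z;V|X)\to0$. Hence \eqref{eq:maxent} gives
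\begin{equation}
\|\E[\tilde Z|X,V]\|\to0\,. \label{eq:Zsmall}
\end{equation}

\smallskip\noindent\emph{Step 1: $U$ is determined by $X$ and $V$.} Let $f(s)=I_n(W;X_s|V)$ and $g(s)=I(Z;X_s)$. Inequality \eqref{eq:basic2} holds for each $s\ge0$, and $f$ is concave, so
\[
g(s)\le f(s)\le f(1)+(s-1)f'(1)\,.
\]
Since $f(1)\to g(1)$, taking $s$ on either side of one shows that $f'(1)\to g'(1)$. Now $g(s)=I(T;X_s)-I(T;X_s|Z)$, so the I-MMSE relation and \eqref{eq:orth} give $2g'(1)=\|B\tilde Z\|^2$. They also give
\[
2f'(1)=\|B\tilde Z\|^2+\|R\|^2-\|\E[B\tilde Z+R\,|\,X,V]\|^2\,.
\]
By \eqref{eq:Zsmall} it follows that $\|\E[R|X,V]\|\to\|R\|$. Equivalently,
\begin{equation}
\|U-\E[U|X,V]\|=\|R-\E[R|X,V]\|\to0\,. \label{eq:decode}
\end{equation}

\smallskip\noindent\emph{Step 2: the information left once $U$ is known.} Fix $\epsilon>0$ and let $U_\epsilon=U+\epsilon N'$, with fresh standard noise $N'$. By \eqref{eq:decode} and the Gaussian bound on entropy,
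\begin{equation}
I_n(W;U_\epsilon|X,V)\le\frac{\|U-\E[U|X,V]\|^2}{2\epsilon^2}\to0\,. \label{eq:free}
\end{equation}
Therefore $I_n(\tilde Z;X,V,U_\epsilon)\to0$, and \eqref{eq:Zsmall} remains true when we also condition on $U_\epsilon$. Together with \eqref{eq:orth} and \eqref{eq:decode}, this gives
\[
\|T-\E[T|X,V,U_\epsilon]-B\tilde Z\|\to0\,.
\]
Apply \eqref{eq:stam} with $A=(V,U_\epsilon^n)$. The errors in estimating $T$ and $N$ are opposite, so
\[
\mathcal J\to I_d-\Sigma(B\tilde Z)=I_d-\Sigma(T|X,U)=\Sigma(X|U)^{-1}\,.
\]
Hence $\liminf I_n(W;X|V,U_\epsilon)\ge I(W;X|U)$.

\smallskip\noindent\emph{Step 3: the other sources.} Since $V$ is independent of $Y_i^n$,
\begin{align*}
I(Y_i;U_\epsilon)&\le I_n(Y_i;U_\epsilon|V)\le I_n(W;U_\epsilon|V)\\
&=I_n(W;X|V)+I_n(W;U_\epsilon|X,V)-I_n(W;X|V,U_\epsilon)\,.
\end{align*}
By \eqref{eq:free}, Step 2 and \eqref{eq:costaid}, the upper limit of the right-hand side is at most $I(U;Z)$. Letting $\epsilon\to0$ proves \eqref{eq:crit}. \done

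\subsection{A converse by resampling}

To find $\Sext$ when \eqref{eq:crit} fails, we need a quantitative bound in which all sources are measured against one common object. Given an admissible $V$, draw a second block $W'$ from the conditional law of $W^n$ given $(X^n,V)$, conditionally independently of $W^n$. On square-integrable $\mathbb R^n$-valued functions of $(W^n,V)$, define
\[
(\sP F)(W^n,V)=\E[F(W',V)\,|\,W^n,V]\,.
\]
This is the operator of a two-component Gibbs sampler \cite{LWK}. It is self-adjoint with spectrum in $[0,1]$, since $\langle F,\sP F'\rangle=\langle\E[F|X,V],\E[F'|X,V]\rangle$.

\begin{lemma} \label{lem:conv}
Let the target be univariate, let $Y$ be a univariate source of unit variance, and let $V$ be admissible. Then
\begin{equation}
e^{-2I_n(W;X|V)}\le\Big(1-\Big\langle T,\frac{1-\sP}{1+\sP}\,T\Big\rangle\Big)\,\big\langle Y,(1-\sP^2)Y\big\rangle\,, \label{eq:conv}
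\end{equation}
and both factors are positive.
\end{lemma}

\pf The triples $(W^n,X^n,V)$ and $(W',X^n,V)$ have the same law, and $W^n,W'$ are independent given $(X^n,V)$. Hence
\begin{align*}
I_n(W;X|V)&=I_n(W';X,W|V)=I_n(W';W|V)+I_n(W';N|W,V)\\
&\ge I_n(Y;W',V)+I_n(N;W',W,V)\,.
\end{align*}
The last step uses that $Y^n$ is independent of $V$, and $N^n$ of $(W^n,V)$. We bound both terms by \eqref{eq:maxent}.

The estimate $(\sP Y)(W',V)$ of $Y^n$ has squared error $\langle Y,(1-\sP^2)Y\rangle$. To estimate the noise, let $F=(1+\sP)^{-1}T$ and $\hat N=F(W',V)-(\sP F)(W^n,V)$. Then $\|\hat N\|^2=\langle F,(1-\sP^2)F\rangle$. Since $\langle X,F(W',V)\rangle=\langle X,F\rangle=\langle T,F\rangle$, we also have
\[
\langle N,\hat N\rangle=\langle X-T,F(W',V)\rangle=\langle T,(1-\sP)F\rangle\,.
\]
Both expressions equal $\langle T,\frac{1-\sP}{1+\sP}T\rangle$, so $\|N-\hat N\|^2$ is the first factor in \eqref{eq:conv}. Neither error can vanish, because $I_n(W;X|V)$ is finite. \done

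The cruder estimate $\hat N=(T(W')-T(W^n))/2$ leads to the Bhattacharyya-type lower bounds on mutual information of \cite{HO,KT}. The resolvent $(1+\sP)^{-1}$ is what will make the bound exact for unequal couplings.

As a first application, let $X=\alpha(Y_1+\dots+Y_k)+N$ with independent standard univariate sources. Then
\begin{equation}
\Sext=\frac12\log\Big[\Big(1-\frac1k\Big)(1+k\alpha^2)\Big]\qquad\text{whenever }k(k-1)\alpha^2\ge4\,. \label{eq:many}
\end{equation}
The lower bound is \eqref{eq:GP} with $U=\sum_iY_i/\sqrt k$. For the upper bound, put $x=\langle U,(1-\sP^2)U\rangle$. Some source has $\|\sP Y_i\|^2\ge\|\sP U\|^2/k=(1-x)/k$. Also $\frac{1-p}{1+p}\ge\frac14(1-p^2)$ on $[0,1]$. For that source the right-hand side of \eqref{eq:conv} is at most
\[
\Big(1-\frac{k\alpha^2x}4\Big)\Big(1+\frac x{k-1}\Big)\Big(1-\frac1k\Big)\le1-\frac1k\,,
\]
and \eqref{eq:basic1} gives \eqref{eq:many}.

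\subsection{The univariate case at strong coupling}

Let the target and two sources $Y,Z$ be univariate. If $\SMMI=0$ then $\Sext=0$. Otherwise, after rescaling, changing signs and exchanging the sources, the general such system is
\begin{equation}
X=\alpha Y+\gamma Z+N\,,\qquad 0<\alpha\le\gamma\,, \label{eq:triple}
\end{equation}
where $Y,Z$ are standard with correlation $\rho\in(-1,1)$. Here $\Sigma(T)=\alpha^2+2\rho\alpha\gamma+\gamma^2$, and $\SMMI=\frac12\log[1+\alpha^2(1-\rho^2)]$ as in \cite{Barrett}.

\begin{theorem} \label{thm:exact}
For the system \eqref{eq:triple}, $\Sext=\SMMI$ if and only if $\alpha(\gamma-\alpha)(1-\rho)\ge1$. If this inequality fails and $\alpha\gamma(1-\rho)\ge2$, then
\begin{equation}
\Sext=\frac12\log\frac{(1-\rho)(1+\alpha^2+2\rho\alpha\gamma+\gamma^2)}{2+(1-\rho)(\gamma-\alpha)^2}\,. \label{eq:exact}
\end{equation}
These two cases include every such system with $\SMMI\ge\frac12\log5$.
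\end{theorem}

\pf Put $\sigma=\alpha^2(1-\rho^2)$. The variable \eqref{eq:costa} is $\alpha(Y+\theta Z)$, with
\[
\theta=-\rho+\frac{\sigma}{1+\sigma}\Big(\frac\gamma\alpha+\rho\Big)>-1\,.
\]
Its variances given $Z$ and given $Y$ are $\sigma$ and $\theta^2\sigma$. So \eqref{eq:crit} says $\theta\ge1$, which rearranges to the first claim. The last claim holds because $\sigma\ge4$ implies $\alpha\gamma(1-\rho)\ge2$.

For \eqref{eq:exact}, introduce the independent standard variables
\[
U_-=\frac{Y-Z}{\sqrt{2-2\rho}}\,,\qquad U_+=\frac{Y+Z}{\sqrt{2+2\rho}}\,.
\]
Then $T=\tau_-U_-+\tau_+U_+$, with $\tau_\pm=(\alpha\pm\gamma)\sqrt{(1\pm\rho)/2}$. Put
\[
m=\frac{\tau_-^2}{1+\tau_-^2}\,,\qquad r=\frac{1+\rho}{1-\rho}\,,\qquad\text{so that}\qquad Y,Z=\sqrt{\tfrac{1-\rho}2}\,\big(\sqrt r\,U_+\pm U_-\big)\,.
\]
The right-hand side of \eqref{eq:exact} equals $I(W;X)+\frac12\log[(1-m)(1-\rho)/2]$. This is the value of \eqref{eq:GP} at $U=U_+$. By \eqref{eq:basic1}, it remains to show that every admissible $V$ satisfies
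\begin{equation}
e^{-2I_n(W;X|V)}\le(1-m)(1-\rho)/2\,. \label{eq:goal}
\end{equation}

The two hypotheses enter as
\begin{equation}
(1-m)|\tau_-\tau_+|\le\sqrt r\,,\qquad 4r\le(1+m)^2(1-m)\tau_+^2\,. \label{eq:hyp}
\end{equation}
The first is a rearrangement of $\alpha(\gamma-\alpha)(1-\rho)\le1$. For the second, let $u=\tau_-^2$. Then $\tau_+^2/r=u+2\alpha\gamma(1-\rho)\ge u+4$, and $(1+2u)^2(u+4)\ge4(1+u)^3$.

Let $\mathsf A$ be the first factor in \eqref{eq:conv}. By \eqref{eq:hyp} there is $\mu\in[0,1]$ with $(2\mu-1)\sqrt r=(1-m)\tau_-\tau_+$. Average \eqref{eq:conv} over $Y$ and $Z$ with weights $\mu$ and $1-\mu$. The left-hand side of \eqref{eq:goal} is then at most $\mathsf A\mathsf B(1-\rho)/2$, where
\[
\mathsf B=\langle U_-,(1-\sP^2)U_-\rangle+2(1-m)\tau_-\tau_+\langle U_-,(1-\sP^2)U_+\rangle+r\langle U_+,(1-\sP^2)U_+\rangle\,.
\]
We claim that for all $p\in[0,1]$ and all real $x,y$,
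\begin{equation}
\frac{1-p^2}{1-m^2}\big[x^2+2(1-m)\tau_-\tau_+xy+ry^2\big]\le(1-m)x^2+(1+m)\frac{1-p}{1+p}(\tau_-x+\tau_+y)^2\,. \label{eq:point}
\end{equation}
By \eqref{eq:hyp} it suffices to prove this with $r$ increased to $(1+m)^2(1-m)\tau_+^2/4$. Put $z=\tau_+y$ and $\omega=2+m+p$, and recall that $\tau_-^2=m/(1-m)$. The right side minus the left side, multiplied by $1+p$, is then
\[
\frac{(p-m)^2(1+2m+p)}{1-m^2}\,x^2+\frac{2(1-p)(m-p)\,\omega\,\tau_-}{1+m}\,xz+\frac{(1+m)(1-p)^2(3+p)}4\,z^2\,.
\]
The diagonal coefficients are non-negative. The determinant is non-negative provided that
\[
(1+2m+p)(3+p)\ge\frac{4m\,\omega^2}{(1+m)^2}\,.
\]
The two sides are $\omega^2-(1-m)^2$ and $\omega^2-(1-m)^2\omega^2/(1+m)^2$. Since $\omega\ge1+m$, this proves \eqref{eq:point}.

Now integrate the matrix inequality \eqref{eq:point} against the $2\times2$ spectral measure of $\sP$ on the pair $U_-,U_+$. Since $\|U_-\|=1$, we obtain $\mathsf B/(1-m^2)\le(1-m)+(1+m)(1-\mathsf A)$, that is,
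\[
\frac{\mathsf B}{1-m^2}+(1+m)\mathsf A\le2\,.
\]
The product of the two terms is therefore at most one. So $\mathsf A\mathsf B\le1-m$, which is \eqref{eq:goal}. \done

The theorem also covers two \emph{independent} sources of arbitrary dimensions with a univariate target. Only one linear function of each source then enters $T$, and the other components are independent of those two functions and of $X$. So the system has the same $\Sext$ and $\SMMI$ as a triple with $\rho=0$.

\subsection{The univariate case at all couplings}

\begin{theorem} \label{thm:weak}
For the system \eqref{eq:triple}, let $G=\alpha^2\gamma^2(1-\rho^2)$. Then
\begin{equation}
\frac{G}{[1+(\alpha+\gamma)^2]^2}\le\Sext\le G\,, \label{eq:weak}
\end{equation}
so that $\Sext/G\to1$ as $\alpha,\gamma\to0$, uniformly in $\rho$. Moreover, for all parameter values,
\begin{equation}
\tfrac1{10}\min\{\SMMI,G\}\le\Sext\le\min\{\SMMI,G\}\,. \label{eq:ten}
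\end{equation}
\end{theorem}

\pf Let $V$ be admissible. For a block $F$ write $F^\perp=\E[F|X_s,V]-\E[F|X_s]$. By \eqref{eq:basic1}--\eqref{eq:maxent},
\[
\|Y-\E[Y|X_s,V]\|^2\ge e^{-2I(W;X_s)}=\frac1{1+s\Sigma(T)}\,,\qquad\text{while}\qquad \Sigma(Y|X_s)=\frac{1+s\Sigma(T|Y)}{1+s\Sigma(T)}\,.
\]
Subtracting gives $\|Y^\perp\|^2\le s\gamma^2(1-\rho^2)$. Likewise $\|Z^\perp\|^2\le s\alpha^2(1-\rho^2)$, and so $\|T^\perp\|^2\le4sG$. By \eqref{eq:basic1} and the I-MMSE relation,
\[
I_n(V;X)=\frac12\int_0^1\|T^\perp\|^2\,\mathrm ds\le G\,.
\]

For the lower bounds, put $\pi_\pm=(1\pm\rho)/2$ and $v_\pm=(\gamma\pm\alpha)^2$, so that $\Sigma(T)=\pi_+v_++\pi_-v_-$. Apply Lemma \ref{lem:ach} with two weights $\lambda_\pm$ and $\Gamma_\pm=(\pi_\pm/\lambda_\pm)(1,\pm1)\trans(1,\pm1)$. This gives
\begin{equation}
2\Sext\ge\log[1+\Sigma(T)]-\sum_\pm\lambda_\pm\log\Big(v_\pm+\frac{\lambda_\pm}{\pi_\pm}\Big)\,. \label{eq:two}
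\end{equation}
Take first $\lambda_\pm=\pi_\pm$. The values $v_\pm$ have variance $4G$ under these weights, and the second derivative of $\log(1+v)$ is at most $-(1+v_+)^{-2}$ between them. This proves \eqref{eq:weak}.

For \eqref{eq:ten} we may assume $\alpha(\gamma-\alpha)(1-\rho)<1$, by Theorem \ref{thm:exact}. Recall that $\sigma=\alpha^2(1-\rho^2)\ge2\SMMI$, and note that $G=\gamma^2\sigma$.

If $\alpha\gamma(1-\rho)<1$, take $\lambda_\pm=\pi_\pm\mp2\alpha\gamma\pi_+\pi_->0$. Then $\sum_\pm\lambda_\pm(v_\pm+\lambda_\pm/\pi_\pm)=1+\Sigma(T)-G$. Jensen's inequality in \eqref{eq:two} gives
\[
2\Sext\ge\frac G{1+\Sigma(T)}\ge\frac{\gamma^2\sigma}{1+4\gamma^2}\ge\frac15\min\{\sigma,G\}\,.
\]
If $\alpha\gamma(1-\rho)\ge1$, let $\lambda_+\to0$. Our assumption gives $1+\pi_-v_-\le1+(\gamma-\alpha)/(2\alpha)\le\gamma/\alpha$. Hence
\[
e^{2\Sext}-1\ge\frac{\pi_+(4\alpha\gamma\pi_--1)}{1+\pi_-v_-}\ge2\alpha^2\pi_+\pi_-=\frac\sigma2\,,
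\]
and so $\Sext\ge\SMMI/2$. \done

\section{Dynamical systems} \label{sec:dyn}

We now revisit two autoregressive systems from \cite{Barrett}. The target is the present of one variable, and the sources are past states. The samples in \eqref{eq:def} are independent realizations, such as repeated trials of an experiment.

\subsection{Example 1: Two variables driving a third}

Let $X_t=\alpha Y_{t-1}+\gamma Z_{t-1}+\epsilon_t$, with unit noise and white standard inputs of instantaneous correlation $\rho$. Successive triples $(X_t,Y_{t-1},Z_{t-1})$ are independent copies of \eqref{eq:triple}, so here one long recording supplies the block. For $\rho=0$ and $\gamma=\alpha$, Theorems \ref{thm:exact} and \ref{thm:weak} give the following comparison. The net synergy is $I(X;Y,Z)-I(X;Y)-I(X;Z)$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
 & $\alpha\to0$ & $\alpha^2\ge2$\\ \hline
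Net synergy & $\sim\alpha^4/2$ & $\frac12\log\frac{(1+\alpha^2)^2}{1+2\alpha^2}$\\
$\Sext$ & $\sim\alpha^4$ & $\frac12\log(\frac12+\alpha^2)$\\
$\SMMI$ & $\sim\alpha^2/2$ & $\frac12\log(1+\alpha^2)$
\end{tabular}
\end{center}
The expression $\frac12\log(\frac12+\alpha^2)$ is known as an achievable rate of lattice schemes for relay and doubly dirty channels \cite{Wilson,Philosof}. In the present problem it is optimal.

Some lower limit on $\alpha$ is necessary. In this example the sum in \eqref{eq:two} has derivative $\log(2\alpha^2)-1$ with respect to $\lambda_+$ at $\lambda_+=0$. So $\Sext$ strictly exceeds $\frac12\log(\frac12+\alpha^2)$ when $\alpha^2<e/2\approx1.36$.

\subsection{Example 2: A variable driven by its own past and one input}

Let $X_t=\alpha X_{t-1}+\alpha Y_{t-1}+\epsilon_t$, with $0<\alpha<1$ and independent standard white noises $Y$ and $\epsilon$. The sources $X_{t-1}$ and $Y_{t-1}$ are independent. The system has the form \eqref{eq:triple} with $\rho=0$ and $\gamma^2=\alpha^2(1+\alpha^2)/(1-\alpha^2)$. By Theorem \ref{thm:exact},
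\[
\Sext=\SMMI=\tfrac12\log(1+\alpha^2)\quad\text{if and only if}\quad\alpha\ge2^{-1/4}\approx0.84\,.
\]

Now take as sources any finite number of lags of $X$ and of $Y$. Costa's variable for the past of $X$ is proportional to $Y_{t-1}+\alpha^2X_{t-1}/(1+\alpha^2)$. This combination has variance one given the past of $X$. Given the past of $Y$ its variance is at least $\alpha^4/[(1+\alpha^2)^2(1-\alpha^2)]$, which exceeds one for $\alpha\ge0.9$. For these $\alpha$, \eqref{eq:GP} and \eqref{eq:basic2} give $\Sext=\frac12\log(1+\alpha^2)$ at every history length. The net synergy of the infinite pasts is nevertheless zero \cite{Barrett}.

\section{Transfer entropy} \label{sec:te}

Transfer entropy contains a synergistic part as well as a unique part \cite{Barrett,James}. Our results say how much of it an XOR-like signal can carry. Consider a Gaussian process with univariate $X_t$, and take finite pasts of $X$ and $Y$ as the sources, with non-singular joint covariance. Suppose that the past of $X$ is the better predictor of $X_t$. Then $\SMMI$ is the transfer entropy $\mathcal T_{Y\to X}$, which is half the Granger causality $\mathcal F_{Y\to X}$ \cite{BBS}.

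By Theorem \ref{thm:half}, all but at most half a bit of $\mathcal T_{Y\to X}$ is extractable. Theorem \ref{thm:iff} becomes a test on the two regressions used to compute $\mathcal F_{Y\to X}$. Let $\hat X_{\mathrm{full}}$ be the prediction of $X_t$ from both pasts, and $\hat X_{\mathrm{own}}$ the prediction from its own past. The whole transfer entropy is extractable if and only if
\[
\hat X_{\mathrm{full}}-e^{-\mathcal F_{Y\to X}}\,\hat X_{\mathrm{own}}
\]
is predicted at least as well by the past of $X$ as by the past of $Y$.

\section{Discussion}

\subsection{Summary}

Whether Gaussian synergy resembles the XOR depends on the strength of the coupling. When the MMI synergy per target dimension is large, nearly all of it is carried by a signal that is exactly independent of every source. Under condition \eqref{eq:crit}, and only then, all of it is extractable. Such signals leave the variance of the target unchanged, so a variance-based measure of information misses them entirely.

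At weak coupling, Barrett's reservation is borne out. For a univariate triple the extractable fraction of the MMI synergy is asymptotically $2\gamma^2$, and so tends to zero.

\subsection{Final remarks}

Extractable synergy is an operational quantity, and it is not in general the synergy of a non-negative PID. For example, take $\gamma=\alpha\to0$ and fixed $\rho<0$ in \eqref{eq:triple}. The net synergy is then asymptotically $-\rho(1+\rho)\alpha^2$, which exceeds $\Sext$.

We have not found the exact value for univariate triples outside the two cases of Theorem \ref{thm:exact}, nor a general formula for multivariate systems that fail \eqref{eq:crit}. Example 1 shows that mixtures of covariance matrices can improve on the formula \eqref{eq:exact} at weaker coupling. Whether the mixtures of Lemma \ref{lem:ach} are always optimal remains open.

\end{document}
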